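# The Number of Independence Tests in Causal Discovery at a Given Rate of Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Schubert et al. (2026) measure how the cost of causal discovery falls when background knowledge covers a random fraction $\rho$ of the variable pairs. We ask how low this cost can go. We assume $n$ variables without latent confounding or selection, oracle independence tests, and correct knowledge sampled independently for each pair, with each known edge oriented with probability $1/2$. For $n\ge(8/\rho)\ln(8/\rho)$, we prove that every sound and complete algorithm needs $\Omega\big((1-\rho)\,n^2e^{\pi^2/(3\rho)}\big)$ expected tests on some DAG. We also give a sound and complete algorithm that uses at most $n^2\exp\big(\pi^2/(3\rho)+O(\sqrt{\ln n/\rho})\big)$ expected tests on every DAG. Both the exponent $2$ and the constant $\pi^2/3$ are therefore optimal. At any fixed rate $0<\rho<1$, the optimal worst-case cost is $n^{2+o(1)}$ with no sparsity assumption, whereas their PC-BK algorithm can need $2^{n-2}$ tests.

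## 1 Introduction

Constraint-based causal discovery learns a causal graph from conditional independence (CI) tests [1], and the number of tests limits its scalability. Schubert et al. [2] reduce this number by using background knowledge (BK) about adjacencies, orientations and gaps during the search. They prove correctness results for their algorithms. They evaluate the savings empirically, against the *rate* of BK, the fraction of randomly chosen variable pairs about which something is known.

This leaves open how much any algorithm could save at a given rate. Without BK, the known bounds are $O(n^2+nd^22^d)$ tests for maximum in-degree $d$ [3], and $n^{O(s)}$ tests when the largest undirected clique of the CPDAG has size $s$ [4]. Exponential dependence on $d$ and $s$ is necessary [3, 4]. None of these bounds involves the rate.

In this work we bound $Q(n,\rho)$, the optimal worst-case expected number of oracle tests for sound and complete discovery of a DAG, given correct BK sampled independently at rate $\rho$. For $\rho$ bounded away from $1$ and $n\ge(8/\rho)\ln(8/\rho)$, we show that

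$$\ln Q(n,\rho)=2\ln n+\frac{\pi^2}{3\rho}+O\!\left(\sqrt{\frac{\ln n}{\rho}}\right).$$

The error term is of the order of the geometric mean of the two main terms, so it is negligible unless $\rho$ is of order $1/\ln n$. The lower bound counts the graphs that the BK fails to exclude. The upper bound comes from a new algorithm, Peel-BK, which uses only the orientations. At any fixed positive rate it comes within a factor $n^{o(1)}$ of the $\binom n2$ tests that suffice when the whole causal order is known.

## 2 Background

Let $D$ be a DAG on a set $\mathbf V$ of $n\ge3$ indexed nodes, and let $D[\mathbf U]$ be its induced subgraph on $\mathbf U$. As in [2], we assume the Markov property, faithfulness, and no latent confounders or selection bias. A test asks an oracle whether $X\perp Y\mid\mathbf S$, that is, whether $\mathbf S$ d-separates the nodes $X$ and $Y$ in $D$.

Two DAGs are *equivalent* if they have the same d-separations, which holds exactly when they share their skeleton and v-structures [5]. A DAG $H$ is an *I-map* of $D$ if all its d-separations hold in $D$. An edge $X\to Y$ is *covered* if $Pa(Y)=Pa(X)\cup\{X\}$. Reversing a covered edge gives an equivalent DAG [6].

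For $\mathbf U\subseteq\mathbf V$, let $M_{\mathbf U}$ be the undirected graph on $\mathbf U$ that joins $X$ and $Y$ when $X\not\perp Y\mid\mathbf U\setminus\{X,Y\}$. Let $MB^+_{\mathbf U}(X)$ consist of $X$ and its neighbors in $M_{\mathbf U}$.

We call $\mathbf U$ *regular* if $D$ and $D[\mathbf U]$ have the same d-separations among the nodes of $\mathbf U$. In that case $M_{\mathbf U}$ is the moral graph of $D[\mathbf U]$, and $MB^+_{\mathbf U}(X)$ is $X$ together with its Markov blanket in $D[\mathbf U]$ [7]. A node is a *possible sink* of $\mathbf U$ if it is a sink of some DAG equivalent to $D[\mathbf U]$.

We use the sampling scheme of [2, Sec. 5], with pairs selected independently.

**Definition 2.1.** BK $\mathcal B$ has *rate* $\rho\in(0,1]$ if each pair of nodes is selected independently with probability $\rho$. A selected non-adjacent pair is recorded as a gap. A selected adjacent pair is recorded as an adjacency or with its true orientation, by an independent fair coin. We write $q=\rho/2$ for the probability that a given edge is oriented in $\mathcal B$.

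The true MPDAG represents the DAGs that are equivalent to $D$ and contain the orientations in $\mathcal B$. It can be computed from $\mathcal B$ and any DAG equivalent to $D$ [8].

A possibly randomized algorithm is *sound and complete* if it returns the true MPDAG with probability one, for every $D$ and every $\mathcal B$ consistent with $D$. It may know $\rho$. We define $Q(n,\rho)$ as the infimum over these algorithms of $\max_D\mathbb E[\text{number of tests}]$, where the expectation is over $\mathcal B$ and the algorithm's coins. All implicit constants below are absolute.

## 3 The Cost of Causal Discovery at a Given Rate

We begin with an example in which PC-BK gains nothing from BK.

**Example 3.1.** Take a complete DAG and delete an edge $Y\to Z$. Every other node before $Z$ is a common parent of $Y$ and $Z$ or a mediator between them. Every node after $Z$ is a common child. So exactly one test reports independence:

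$$Y\perp Z\mid\{\text{nodes before }Z\}\setminus\{Y\}.\tag{1}$$

Let $Y$ and $Z$ be the last two nodes. PC-BK [2] tries subsets of the possible parents in increasing size, and consistent BK never excludes a true parent. It therefore makes at least $2^{n-2}$ tests at every rate.

### 3.1 Lower Bounds

On a complete DAG, an algorithm must run test (1) for every graph of Ex. 3.1 that is consistent with $\mathcal B$. The expected number of these graphs is a sum over integer partitions, which is the source of the constant $\pi^2/3$.

**Theorem 1.** *Let $n\ge(8/\rho)\ln(8/\rho)$. Given oracle CI tests and BK of rate $\rho$, every sound and complete algorithm makes at least*
$$\frac{1-\rho}{2000}\;n^2\,e^{\pi^2/(3\rho)}$$
*tests in expectation on a complete DAG. Every local algorithm that always returns the nodes adjacent to a given target makes at least a $1/n$ fraction of this number, for some target.*

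For example, at $\rho=0.2$ the bound exceeds $5000\,n^2$ for all $n\ge148$. Allowing errors does not remove the factor $n^2$ or the exponential dependence on $1/\rho$.

**Theorem 2.** *Let $\rho\le1/50$, $n\ge1/\rho$ and $m=\lfloor1/(50\rho)\rfloor$. Given oracle CI tests and BK of rate $\rho$, suppose an algorithm returns the true MPDAG with probability at least $2/3$ on every DAG. Then it makes at least $n^2\,2^{m/2}/(1000m)$ tests in expectation on some DAG.*

We prove these theorems in App. A.1 and App. A.2.

### 3.2 Peel-BK

Peel-BK removes possible sinks one at a time, following the recursive approach of [3, 9]. It uses BK to avoid their exhaustive search over subsets of a Markov blanket. It rests on three observations.

First, one particular subset shows that a node is not a possible sink.

**Definition 3.1.** A *top* of a set $\mathbf C$ is a node of $\mathbf C$ that has all other nodes of $\mathbf C$ as parents in $D$. A set has at most one top. Deleting tops until there is none leaves the *base* of $\mathbf C$. The deleted nodes form the *crown*.

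If $X$ is not a possible sink, the base of $MB^+_{\mathbf U}(X)$ contains $X$, and two of its nodes are independent given the rest of it. For $X\to Z\leftarrow Y$, the base is $\{X,Y\}$.

Second, every node of the base is a parent of every node of the crown. Random orientations therefore tend to push the crown to the end of any order that respects them. Alg. 1 samples such orders and tests their prefixes.

Third, a small part of the BK gives an order $\prec$ in which every node has fewer than $L$ parents after it, with $L$ logarithmic in $n$ at a fixed rate. We then need to examine only the nodes with fewer than $L$ later neighbors in $M_{\mathbf U}$, which we call *candidates*. Each removal affects at most $L$ candidates, and each prefix needs only $O(nL)$ tests. This makes Alg. 2 nearly quadratic.

**Algorithm 1** Refute-BK$(X,\mathbf C,\prec,L,t)$

1. Repeat $t$ times:
2. &emsp;Draw $\sigma$ uniformly from the orders of $\mathbf C$ that respect the orientations of $\mathcal B$ inside $\mathbf C$.
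3. &emsp;For each prefix $\mathbf T$ of $\sigma$ with $X\in\mathbf T$ and $|\mathbf C\setminus\mathbf T|<2L$:
4. &emsp;&emsp;For $Y\in\{X\}\cup\{\text{last }L\text{ nodes of }\mathbf T\text{ in}\prec\}$ and $Z\in\mathbf T\setminus\{Y\}$:
5. &emsp;&emsp;&emsp;If $Y\perp Z\mid\mathbf T\setminus\{Y,Z\}$, return true.
6. Return false.

**Algorithm 2** Eliminate-BK$(\prec,L,t)$

1. Set $\mathbf U\leftarrow\mathbf V$ and $N(Y)\leftarrow\{Z:Y\prec Z\}$ for all $Y$. No node is marked.
2. If $\mathbf U=\emptyset$, return the DAG $H$.
3. For each $Y\in\mathbf U$, scan $Z\in N(Y)\cap\mathbf U$, and delete $Z$ from $N(Y)$ if $Y\perp Z\mid\mathbf U\setminus\{Y,Z\}$. Stop the scan at the $L$-th dependence. If there are fewer than $L$, then $Y$ is a candidate.
4. For each unmarked candidate $X$, in index order:
5. &emsp;Set $\mathbf C\leftarrow MB^+_{\mathbf U}(X)$. Fail if Alg. 1 has already been called $n(L+2)$ times.
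6. &emsp;If Refute-BK$(X,\mathbf C,\prec,L,t)$, mark $X$.
7. &emsp;Otherwise set $Pa_H(X)\leftarrow\mathbf C\setminus\{X\}$, remove $X$ from $\mathbf U$, unmark all of $\mathbf C$, and go to line 2.
8. Fail.

Alg. 2 can err if $t$ or $L$ is too small, so Peel-BK verifies its output. Let $\mathcal F(H)$ be the set of pairs $(Z,Pa_{H'}(Z))$, where $Z\in\mathbf V$ and $H'$ is any DAG that is equivalent to $H$ and contains the orientations in $\mathcal B$.

**Algorithm 3** Peel-BK

1. Form $\mathcal B_1$ by keeping each orientation of $\mathcal B$ independently with probability $q$.
2. Form $\prec$ by repeatedly taking the lowest-index remaining node whose parents in $\mathcal B_1$ have all been taken.
3. For $t=1,2,4,\dots$:
4. &emsp;Set $L\leftarrow\lceil2q^{-4}\ln(nt)\rceil$ and $H\leftarrow$ Eliminate-BK$(\prec,L,t)$.
5. &emsp;Go to the next $t$ if this failed, if $\mathcal F(H)=\emptyset$, or if $|\mathcal F(H)|>nL^3t$.
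6. &emsp;If $Y\not\perp Z\mid\mathbf P\setminus\{Y\}$ for all $(Z,\mathbf P)\in\mathcal F(H)$ and $Y\in\mathbf P$, return the MPDAG of $H$ and $\mathcal B$.

We prove the following results in App. A.3 and App. A.4.

**Theorem 3.** *Given oracle CI tests, Peel-BK is sound and complete. For every DAG and BK of any rate $\rho\in(0,1]$, its expected number of tests is at most*
$$n^2\,e^{\pi^2/(3\rho)}\cdot\min\Big\{e^{O(\sqrt{\ln n/\rho})},\;n\,(\ln n/\rho)^{O(1)}\Big\}.$$

**Corollary 1.** *Let $n\to\infty$, with $\rho=\rho(n)$ bounded away from $1$.*

1. *$Q(n,\rho)=n^{2+o(1)}$ if and only if $\rho\ln n\to\infty$.*
2. *$Q(n,\rho)=n^{O(1)}$ if and only if $\liminf\rho\ln n>0$.*
3. *If $\rho\ln n\to0$ and $n\ge(8/\rho)\ln(8/\rho)$, then $\rho\ln Q(n,\rho)\to\pi^2/3$.*

## 4 Related Work

The setting and the notion of rate come from Schubert et al. [2]. Zheng et al. [10] and Ahn et al. [11] use BK in local discovery, and Hiremath et al. [12] use expert guesses to order CI tests. We know of no published bound on the optimal number of tests in terms of the rate.

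Lower bounds obtained by deleting an edge from a clique appear in Zhang et al. [13] and Franquesa Monés et al. [4]. Mokhtarian et al. [3] prove the bound $\Omega(n^2+nd2^d)$. Thm. 1 uses the edge-deletion idea and counts the alternatives that survive random BK.

Recursive elimination through Markov blankets is due to [3]. The form of the tests in Alg. 1 comes from [9], which enumerates all deleted sets up to a size given by the clique number. Our additions are to locate the right set and pair from random orientations, and to avoid maintaining all of $M_{\mathbf U}$. The scan in Alg. 2 resembles watched literals in SAT solvers [14]. The verification step rests on Chickering's proof of Meek's conjecture [6].

On a complete DAG, the known orientations form a random graph order. Alon et al. [15] study its linear extensions, and Bollobás and Brightwell [16] study its structure. First-moment counting by inversions and Euler's partition product are familiar in that literature. Lem. A.5 applies this counting when the graphs on the two sides of a cut are arbitrary.

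## 5 Conclusions

For oracle tests and independently sampled, correct BK, we bounded how far any sound and complete method can improve on those of [2] in the worst case. A fixed rate reduces the cost from exponential to nearly quadratic. Rates of smaller order than $1/\ln n$ do not permit polynomial cost. The exact polynomial exponent at rates of order $1/\ln n$ remains open.

## A Proofs

Write $\Phi(x)=\sum_\lambda x^{|\lambda|}=\prod_{i\ge1}(1-x^i)^{-1}$, where $\lambda$ ranges over all integer partitions, including the empty one.

**Lemma A.1.** *For $s>0$, $\Phi(e^{-s})\le e^{\pi^2/(6s)}$. For $0<q\le1/2$, $\Phi(1-q)\ge\frac q{29}\,e^{\pi^2/(6q)}$.*

*Proof.* The first bound follows from $\ln\Phi(e^{-s})=\sum_{j\ge1}\frac1{j(e^{sj}-1)}\le\sum_{j\ge1}\frac1{sj^2}$.

For the second, let $e^{-s}=1-q$, so that $q\le s<1$ and $1/s\ge1/q-1$. The function $g(u)=-\ln(1-e^{-u})$ is decreasing, has integral $\pi^2/6$ over $(0,\infty)$, and satisfies $g(u)\le\ln(2/u)$ for $u\le1$. Hence
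$$\ln\Phi(e^{-s})=\sum_{i\ge1}g(si)\ge\frac1s\int_s^\infty g\ge\frac{\pi^2}{6s}-\ln\frac{2e}s.$$
Finally, $2e^{1+\pi^2/6}<29$. ∎

### A.1 Proof for Thm. 1

Let $D$ be complete and put $x=1-q$. Consider a triple $(\mathbf S,Z,Y)$ with distinct $Y,Z\in\mathbf S\subseteq\mathbf V$. Order the nodes in three groups, $\mathbf S\setminus\{Z\}$, then $Z$, then $\mathbf V\setminus\mathbf S$, keeping the order of $D$ within each group. Let $D'$ be the complete DAG in this order, with $Y\to Z$ deleted.

Let $I(\mathbf S,Z)$ count the edges of $D$ that point backwards in the new order. Call the triple *open* if none of these edges is oriented in $\mathcal B$ and the pair $\{Y,Z\}$ is not selected. This has probability at least $(1-\rho)x^{I(\mathbf S,Z)}$.

If the triple is open, $\mathcal B$ is consistent with $D'$. By Ex. 3.1, the only test that distinguishes $D$ from $D'$ is $Y\perp Z\mid\mathbf S\setminus\{Y,Z\}$. A run on $D$ that omits this test is also a run on $D'$, and it is wrong on one of them. So the algorithm makes this test with probability one. Each test arises from at most two triples, so the expected number of forced tests is at least

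$$\frac{1-\rho}2\sum_{\mathbf S}(|\mathbf S|-1)\sum_{Z\in\mathbf S}x^{I(\mathbf S,Z)}.\tag{2}$$

Fix $|\mathbf S|=k\in[n/4,3n/4]$. For each node outside $\mathbf S$, count the nodes of $\mathbf S$ after it in $D$. These counts form a partition $\lambda(\mathbf S)$, and $\mathbf S\mapsto\lambda(\mathbf S)$ is a bijection onto the partitions with at most $n-k$ parts, each at most $k$. As $Z$ ranges over $\mathbf S$, the difference $I(\mathbf S,Z)-|\lambda(\mathbf S)|$ takes the values $0,\dots,k-1$.

The assumption on $n$ gives $x^{n/4}\le e^{-\rho n/8}\le q/4$. The partitions with a part larger than $k$ therefore contribute at most $\sum_{i>k}x^i\,\Phi(x)\le\Phi(x)/4$ to $\Phi(x)$. By conjugation, the same holds for those with more than $n-k$ parts. Thus
$$\sum_{|\mathbf S|=k}\ \sum_{Z\in\mathbf S}x^{I(\mathbf S,Z)}\ge\frac{\Phi(x)}2\cdot\frac{1-x^k}q\ge\frac{\Phi(x)}{4q}.$$

Since $n\ge16$, the sum of $k-1$ over this range of $k$ is at least $(n/2-1)^2\ge n^2/8$. So (2) is at least $(1-\rho)n^2\Phi(x)/(64q)$, and Lem. A.1 gives the first claim.

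The graphs $D$ and $D'$ differ in the nodes adjacent to $Y$, so each of these tests is also forced for a local algorithm with target $Y$. Averaging over the $n$ targets gives the second claim. ∎

### A.2 Proof for Thm. 2

We draw a random complete DAG $D_0$. Its order starts with $\lceil n/2\rceil$ fixed nodes. These are followed by $\lfloor\lfloor n/2\rfloor/(m+1)\rfloor\ge n/(5m)$ fixed blocks of $m+1$ nodes, and then by any remaining nodes. Each block has a fixed pivot. Each other node of the block goes before or after the pivot by a fair coin, and each side is ordered by index.

Choose $Y$ uniformly among the initial nodes and $Z$ uniformly among the pivots. There are $N\ge n^2/(10m)$ choices. Let $D_1$ be $D_0$ without $Y\to Z$. Sample BK for both graphs with the same choices of which pairs to select and which to orient.

Call a non-pivot node *touched* if an edge between it and another node of its block is oriented in the BK. This has probability at most $mq\le1/100$. Call a block *good* if at least $m/2$ of its non-pivot nodes are untouched. By Markov's inequality, the block of $Z$ is good with probability at least $49/50$.

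Condition on the selection and orientation choices, the coins of the touched nodes, and the algorithm's coins. This fixes the BK for $D_0$. It also fixes the sequence of tests on $D_0$, because every answer is "dependent". The pair $(Y,Z)$ and the coins of the untouched nodes remain uniform. So for each test in the sequence, the probability that it equals test (1) of $D_1$ and the block of $Z$ is good is at most $2^{-m/2}/N$.

Let $E$ be the algorithm's largest expected number of tests on any DAG. Consider the event that:

- the run on $D_0$ is correct and makes at most $20E$ tests;
- the block of $Z$ is good and $\{Y,Z\}$ is not selected;
- the run omits test (1).

Its probability is at least
$$\tfrac23-\tfrac1{20}-\tfrac1{50}-\rho-20E\,2^{-m/2}/N.$$
On this event the run on $D_1$ is identical, and hence wrong. So the expression is at most $1/3$, which gives $E\ge N2^{m/2}/100$. ∎

### A.3 Proof for Thm. 3

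We first analyze the order $\prec$ and the elimination, then the sampling and the verification. Call $\prec$ *$L$-good* if:

- **(G1)** every node has fewer than $L$ parents after it;
- **(G2)** whenever $Z\prec X$, fewer than $L$ nodes $Y$ satisfy $X\to Y\to Z$.

**Lemma A.2.** *The order $\prec$ fails to be $L$-good with probability at most $n^2e^{-q^4L}$.*

*Proof.* Each edge of $D$ lies in $\mathcal B_1$ independently with probability $q^2$, and $\prec$ respects $\mathcal B_1$.

Fix $Z$, and let $\mathbf A$ be its set of non-descendants. This set is ancestral and contains $Pa(Z)$. Whenever line 2 of Alg. 3 takes a node of $\mathbf A$, it takes the lowest-index available node of $\mathbf A$. So the restriction of $\prec$ to $\mathbf A$ depends only on the edges of $\mathcal B_1$ inside $\mathbf A$, and is independent of the edges into $Z$. If (G1) fails at $Z$, the edges from its last $L$ parents are all missing from $\mathcal B_1$. This has probability at most $(1-q^2)^L$.

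If (G2) fails at $(X,Z)$, none of $L$ fixed edge-disjoint paths $X\to Y\to Z$ lies in $\mathcal B_1$. This has probability at most $(1-q^4)^L$. A union bound over the $n+n(n-1)$ events finishes the proof. ∎

**Lemma A.3.** *Let $\mathbf U$ be regular, $X\in\mathbf U$ and $\mathbf C=MB^+_{\mathbf U}(X)$.*

*(a) Suppose $X$ is a possible sink. Then $Y\not\perp Z\mid\mathbf T\setminus\{Y,Z\}$ whenever $X,Y,Z\in\mathbf T\subseteq\mathbf C$ and $Y\ne Z$. Moreover, $\mathbf U\setminus\{X\}$ is regular, $\mathbf C$ is a clique of $M_{\mathbf U}$, and $M_{\mathbf U\setminus\{X\}}$ arises from $M_{\mathbf U}$ by deleting $X$ and possibly some edges inside $\mathbf C$.*

*(b) Suppose $\prec$ is $L$-good and $X$ is a candidate but not a possible sink. Let $\mathbf T$ be the base of $\mathbf C$. Then $X\in\mathbf T$, $|\mathbf C\setminus\mathbf T|<2L$, and lines 4–5 of Alg. 1 find an independence in $\mathbf T$.*

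*Proof.* (a) Let $D'$ be equivalent to $D[\mathbf U]$ with $X$ a sink. Then $Pa_{D'}(X)=\mathbf C\setminus\{X\}$. A pair in $\mathbf T$ either contains $X$ and is adjacent, or has the conditioned common child $X$. So it is dependent.

Deleting a sink preserves the d-separations among the other nodes. Also, $D'-X$ has the same skeleton and v-structures as $D[\mathbf U\setminus\{X\}]$. This gives regularity. The remaining claims follow by comparing the moral graphs of $D'$ and $D'-X$.

(b) We work in $D[\mathbf U]$. Suppose $X$ is in the crown, and let $Z_1,\dots,Z_j$ be the tops deleted before it. They are children of $X$, so their parents lie in $\mathbf C$, and $Pa(Z_i)=\mathbf C\setminus\{Z_1,\dots,Z_i\}$. All other nodes of $\mathbf C\setminus\{X\}$ are parents of $X$. We can then reverse $X\to Z_j,\dots,X\to Z_1$ in turn, and each edge is covered when it is reversed. This makes $X$ a sink, a contradiction. So $X\in\mathbf T$.

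The crown is therefore a clique of children of $X$. Fewer than $L$ of its nodes come after $X$ in $\prec$, since $X$ is a candidate. At most $L$ come before $X$, by (G2) applied to the topologically last of them. So $|\mathbf C\setminus\mathbf T|<2L$.

Let $\mathbf A=An(\mathbf T)$. Crown nodes are children of all of $\mathbf T$, so $\mathbf A\cap\mathbf C=\mathbf T$. Hence the Markov blanket of $X$ in $D[\mathbf A]$ lies in $\mathbf T$. If it misses some $Z\in\mathbf T\setminus\{X\}$, then $X\perp Z\mid\mathbf T\setminus\{X,Z\}$ by weak union, and Alg. 1 tests this pair.

Otherwise $\mathbf T$ consists of $X$ and this blanket. The topologically last node $Z^*$ of $\mathbf T$ is then $X$ or a child of $X$, so $Pa(Z^*)\subseteq\mathbf T$. By the local Markov property and weak union,
$$Z^*\perp Y\mid\mathbf T\setminus\{Y,Z^*\}\quad\text{for all }Y\in\mathbf T\setminus(Pa(Z^*)\cup\{Z^*\}).$$
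Such a $Y$ exists because $\mathbf T$ has no top. If $Z^*$ is among the last $L$ nodes of $\mathbf T$ in $\prec$, Alg. 1 tests this pair. If not, those $L$ nodes all come after $Z^*$. By (G1), one of them is not a parent of $Z^*$, and Alg. 1 tests that pair. ∎

The *ideal run* of Alg. 2 replaces Refute-BK by a procedure that returns true exactly when $X$ is not a possible sink. It depends only on $D$, $\prec$ and $L$.

**Lemma A.4.** *Every run of Alg. 2 makes $O(n^2L^3t)$ tests, and any DAG it returns is an I-map of $D$. If $\prec$ is $L$-good, the ideal run returns a DAG equivalent to $D$.*

*Proof.* In line 3, each independence permanently deletes a pair, and each of the at most $n^2$ scans sees at most $L$ dependences. There are at most $n(L+2)$ calls to Alg. 1. Each needs $n$ tests for the blanket and at most $2L(L+1)nt$ further tests. This gives the count.

When $X$ is removed, the intersection property of d-separation gives $X\perp\mathbf U\setminus\mathbf C\mid\mathbf C\setminus\{X\}$. A DAG whose parent sets satisfy these statements along an order is an I-map [7, Ch. 3].

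Now consider the ideal run. By Lem. A.3(a), $\mathbf U$ stays regular and $M_{\mathbf U}$ never gains an edge. So line 3 finds exactly the candidates, and a candidate stays a candidate until it is removed.

The blanket of a marked node has not changed since it was marked, because a removal changes blankets only for nodes of $\mathbf C$. The independence given by Lem. A.3(b) at the time of marking thus still shows, by Lem. A.3(a), that the node is not a possible sink. A sink of $D[\mathbf U]$ is therefore unmarked. It is also a candidate by (G1). So line 8 is never reached.

A clique of $M_{\mathbf U}$ contains at most $L$ candidates, so each removal unmarks at most $L$ nodes. There are thus at most $n+nL$ markings and $n$ removals, and line 5 never fails.

Finally, when $X$ is removed, $D[\mathbf U]$ is equivalent to $D[\mathbf U\setminus\{X\}]$ extended by a sink $X$ with parents $\mathbf C\setminus\{X\}$. Adding the same sink to equivalent DAGs keeps them equivalent. By induction, $H$ is equivalent to $D$. ∎

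Let $e(\mathbf S)$ count the orders of $\mathbf S$ that respect the orientations of $\mathcal B$ inside $\mathbf S$. Put $\theta=\ln(1+q)$, so that $\theta\ge\rho/3$ and $1/\theta\le1/q+1$.

**Lemma A.5.** *Condition on $\mathcal B_1$. Fix a set $\mathbf C$ with base $\mathbf T$ and crown $\mathbf W$, and let $1/R$ be the probability, given $\mathcal B$, that an order drawn in Alg. 1 has $\mathbf T$ as a prefix. Then*
$$\mathbb E R\le e^{\pi^2/(6\theta)},\qquad\Pr\big[R>1+e^{3\sqrt j}\big]\le e^{\pi^2/(3\theta)-\theta j/2}\quad\text{for all real }j>0.$$

*Proof.* No edge points from $\mathbf W$ to $\mathbf T$, so $R=e(\mathbf C)/(e(\mathbf T)e(\mathbf W))$. Condition also on $\mathcal B$ inside $\mathbf T$ and inside $\mathbf W$. Then $R$ is an average over the pairs of permitted orders $\sigma$ of $\mathbf T$ and $\tau$ of $\mathbf W$. The quantity averaged is the number of interleavings of $\sigma$ and $\tau$ that respect $\mathcal B$.

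In an interleaving, let $\lambda_i$ count the nodes of $\mathbf T$ after the $i$-th node of $\tau$. This is a partition $\lambda$, and it determines the interleaving. All edges from $\mathbf T$ to $\mathbf W$ are present in $D$, so exactly $|\lambda|$ of them point backwards.

Given $\mathcal B_1$, each of these edges is independently not oriented in $\mathcal B$ with probability at most $(1-q)/(1-q^2)=e^{-\theta}$. So the interleaving respects $\mathcal B$ with probability at most $e^{-\theta|\lambda|}$. Summing gives $\mathbb ER\le\Phi(e^{-\theta})$, and Lem. A.1 gives the first bound.

The number of partitions with $|\lambda|\le j$ is at most $e^{sj}\Phi(e^{-s})$ for any $s>0$. Taking $s=j^{-1/2}$ bounds it by $e^{3\sqrt j}$. The larger partitions contribute at most $e^{-\theta j/2}\Phi(e^{-\theta/2})$ to $\mathbb ER$. Markov's inequality and Lem. A.1 give the second bound. ∎

**Lemma A.6.** *If $H$ is an I-map of $D$, $\mathcal F(H)\neq\emptyset$, and all tests in line 6 of Alg. 3 report dependence, then $H$ is equivalent to $D$.*

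*Proof.* Replace $H$ by an equivalent DAG that contains the orientations in $\mathcal B$.

We use Thm. 4 of Chickering [6], with the sequence built by his algorithm Apply-Edge-Operation. It transforms $D$ into its I-map $H$ through DAGs, by edge additions and covered edge reversals. It never reverses an edge that is oriented as in $H$, since it reverses only edges leaving a sink of the unprocessed part of $H$. The orientations in $\mathcal B$ lie in both $D$ and $H$, so they lie in every graph of the sequence.

If $H$ is not equivalent to $D$, the sequence contains an addition. Let the last one add $Y\to Z$ and produce $H'$. Then $H'$ is equivalent to $H$, so $(Z,Pa_{H'}(Z))\in\mathcal F(H)$. The preceding graph is an I-map of $D$ in which $Y$ is neither a parent nor a descendant of $Z$. So $Y\perp Z\mid Pa_{H'}(Z)\setminus\{Y\}$, a contradiction. ∎

**Lemma A.7.** *$\mathbb E|\mathcal F(D)|\le n\,\Phi(1-q)/q\le(n/q)\,e^{\pi^2/(3\rho)}$.*

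*Proof.* Edges between chain components of the CPDAG have the same direction in all equivalent DAGs, and no v-structure lies within a component [17]. So in every equivalent DAG, the parents of a node inside its component form a clique.

Let $D'$ be equivalent to $D$ and contain the orientations in $\mathcal B$. The pair $(Z,Pa_{D'}(Z))$ is determined by $Z$ and the clique $\mathbf K$ of its parents in $D'$ inside its component. Let $W$ be the last node of $\mathbf K\cup\{Z\}$ in $D$. Let $\mathbf J_W$ be the clique formed by $W$ and its parents in $D$ inside the component. It contains $\mathbf K\cup\{Z\}$. Put $\mathbf O=\mathbf J_W\setminus(\mathbf K\cup\{Z\})$. The triple $(W,\mathbf O,Z)$ determines the pair.

In $D'$, the edges between the three groups run $\mathbf K\to Z\to\mathbf O$ and $\mathbf K\to\mathbf O$. So $\mathcal B$ orients no edge from $\mathbf O$ to $\mathbf J_W\setminus\mathbf O$, and none from $Z$ to $\mathbf K$.

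For each node of $\mathbf O$, count the later nodes of $\mathbf J_W\setminus\mathbf O$ in $D$. These counts are positive, because $W\notin\mathbf O$. They form a partition $\lambda$ that determines $\mathbf O$ given $W$. Let $i$ count the nodes of $\mathbf K$ after $Z$ in $D$. Given $W$ and $\mathbf O$, this determines $Z$.

The condition on $\mathcal B$ has probability $(1-q)^{|\lambda|+i}$. Summing over $W$, $\lambda$ and $i$ gives the first inequality. The second follows from Lem. A.1. ∎

*Proof of Thm. 3.* Any output is correct by Lem. A.4 and Lem. A.6. Fix any consistent $\mathcal B$. For large $t$, we have $L\ge n$, so $\prec$ is $L$-good, and also $|\mathcal F(D)|\le nL^3t$. Each draw in Alg. 1 has the base as a prefix with probability at least $1/n!$. By Lem. A.3, the probability of following the ideal run tends to one, so Peel-BK terminates almost surely. It is therefore sound and complete.

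*Cost of the stages.* Put $c(t)=n^2L^3t$. Stage $t$ makes $O(c(t))$ tests, and $2c(t)\le c(2t)\le16c(t)$. Imagine running every stage, and let $\varepsilon(t)$ be the probability that Alg. 2 in stage $t$ does not return a DAG equivalent to $D$. If it does return one and $n|\mathcal F(D)|\le c(t)$, then Peel-BK stops by stage $t$. The expected number of tests is therefore

$$O\Big(c(1)+n\,\mathbb E|\mathcal F(D)|+\sum_tc(t)\,\varepsilon(t)\Big).\tag{3}$$

The first two terms are within both claimed bounds, by the definition of $L$ and Lem. A.7.

*Failure probability.* Condition on $\mathcal B_1$, and suppose $\prec$ is $L$-good. This fixes the ideal run. By Lem. A.3, the actual run follows it unless some call that should return true never draws its base as a prefix. Given $\mathcal B$, this has probability at most $e^{-t/R}$ for each call. With Lem. A.2, we obtain

$$\varepsilon(t)\le t^{-2}+n(L+2)\max_{\mathcal B_1,\mathbf C}\mathbb E\big[e^{-t/R}\mid\mathcal B_1\big].\tag{4}$$

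Let $\Lambda=\sqrt{\ln n/\rho}>1$ and $t^*=\exp(K(1/\rho+\Lambda))$, where $K$ is a large absolute constant.

*Stages $t\ge t^*$.* Put $\ell=\ln t$. Then $1/\rho\le\ell$ and $\ln n\le\ell^2$, so $L=O(\ell^6)$. Lem. A.5 with $j=(\ell/6)^2$ gives
$$\mathbb E\big[e^{-t/R}\mid\mathcal B_1\big]\le e^{-\sqrt t/2}+\exp\big(\pi^2/\rho-\rho\ell^2/216\big).$$
We have $\rho\ell^2\ge\max\{K\ell,\,K^2\ln n,\,K^2/\rho\}$. For large $K$, both terms are thus at most $n^{-1}t^{-3}$. By (4), $\varepsilon(t)=O(t^{-2})$, so these stages contribute $O(n^2)$ to (3).

*Stages $t<t^*$.* The number of these stages and their values of $L$ are $(\ln n/\rho)^{O(1)}$, which is $e^{O(\Lambda)}$. Since $te^{-t/R}\le R$, (4) and Lem. A.5 give
$$t\,\varepsilon(t)\le\min\big\{t^*,\;O(nL\,e^{\pi^2/(3\rho)})\big\}.$$
The second entry gives the bound $n^3(\ln n/\rho)^{O(1)}e^{\pi^2/(3\rho)}$.

It remains to prove the bound $n^2e^{\pi^2/(3\rho)+O(\Lambda)}$. If $\ln n\le1/\rho$, then $n\le e^\Lambda$, so it follows from the bound just proved. Otherwise $1/\rho\le\Lambda$ and $t^*=e^{O(\Lambda)}$, so it follows from the first entry. ∎

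### A.4 Proof for Cor. 1

The "if" directions and part 3 follow directly from Thm. 1 and Thm. 3.

For the converses, note that $Q(n,\rho)$ is non-increasing in $\rho$. An algorithm can discard random entries of $\mathcal B$, learn the equivalence class, and apply the discarded entries afterwards. So if $\rho\le a/\ln n$ along a subsequence, for a constant $a>0$, Thm. 1 gives
$$Q(n,\rho)\ge Q(n,a/\ln n)=\Omega\big(n^{2+\pi^2/(3a)}\big)$$
along that subsequence. A fixed $a$ gives part 1, and letting $a\to0$ gives part 2. ∎

## B Limitations and Extensions

**Remaining gaps.** At $\rho=a/\ln n$, our bounds place the polynomial exponent between $2+\pi^2/(3a)$ and $3+\pi^2/(3a)$, but do not determine it. Thm. 1 gives nothing at $\rho=1$. We prove that the constant $\pi^2/3$ is optimal only for algorithms that never err.

**Scope.** The lower bounds use dense graphs, so they do not apply to the bounded-degree benchmarks of [2]. Peel-BK conditions on large sets and has large overhead factors. We make no claim about its performance on finite samples.

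**Running time.** The orders in Alg. 1 can be sampled exactly in expected polynomial time [18]. The set $\mathcal F(H)$ can be listed with polynomial delay, by branching on the edges at each node and checking consistency with Meek's algorithm [8]. The expected running time of Peel-BK is therefore at most a polynomial in $n$ times the bound in Thm. 3.
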